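# Entropy-Free Feasibility Rates in Infinite-Dimensional Conic-Constrained Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sample average approximations of nonconvex stochastic programs in Hilbert space with almost sure conic constraints. The regularizer is strongly convex, and the curvature of the data is controlled by a compact operator. With high probability, every sample-based Karush–Kuhn–Tucker point with bounded multipliers has mean constraint violation $O(\ln N/N)$ and satisfies the true stationarity condition up to $O(N^{-1/2})$. These rates involve no metric entropy, no second-order condition, and no regularity of the distribution. They persist under Moreau–Yosida regularization with any parameter $\gamma\ge N$. For convex programs, compactness and smoothness are unnecessary and the logarithm disappears. This gives a function-space counterpart of the Campi–Garatti bound, with the total mass of the multipliers in place of the dimension. The feasibility rates are optimal, up to the logarithm in the nonconvex case. For semilinear elliptic control with state constraints, we verify all hypotheses, including the multiplier bound.

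## 1. Introduction

A constraint that must hold for almost every realization of a random input is usually imposed at $N$ sampled realizations only. One then needs to know how far the computed decision is from satisfying the other constraints. Two examples show why this is difficult in function spaces.

**Example 1.1 (A sampled obstacle).** Let $\xi$ be uniform on $[0,1]$, and consider
$$\min_{u\in H^1(0,1)}\ \tfrac12\|u\|_{H^1}^2+\int_0^1u\,dx\quad\text{s.t.}\quad u(\xi)\ge0\ \text{ a.s.}$$
The sample-based solution vanishes at the sample points. Elsewhere it solves $u''=u+1$, with Neumann boundary conditions, and is negative. Thus deleting any sample changes the solution, and a new constraint is violated with probability one, for every $N$. However, the violations are small, and the $N$ multipliers sum to $1+\int_0^1u\,dx\le1$.

**Example 1.2 (Semilinear control with state constraints).** Let $D\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain, and let $y=y(u,\xi)\in H_0^1(D)$ solve
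$$-\nabla\cdot(\kappa(\xi)\nabla y)+y^3=u.$$
Consider
$$\min_{\mathfrak l\le u\le\mathfrak u}\ \tfrac12\mathbb E\|y-y_d\|_{L^2}^2+\tfrac\alpha2\|u\|_{L^2}^2\quad\text{s.t.}\quad y\le y_{\max}\ \text{ in }\bar D\ \text{ a.s.}$$
The problem is nonconvex, so a solver returns only a Karush–Kuhn–Tucker (KKT) point. The coefficient $\kappa$ may depend on infinitely many random variables.

Both examples have the form studied by Geiersbach and Milz [14]:
$$\min_{u\in U}\ F(u)+\psi(u)\quad\text{s.t.}\quad G(u,\xi)\in K\quad\mathbb P\text{-a.e. }\xi\in\Xi.\tag{P}$$
Here $F(u)=\int J(u,\xi)\,d\mathbb P$, the set $K$ is a cone, and $J$ and $G$ depend on $u$ through a compact operator $B$. In [14], KKT points of the sample average approximation (SAA) are shown to be consistent, and a main step is a bound on the SAA multipliers. We show that such a bound also yields a nearly optimal convergence rate.

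### Literature review and discussion

For convex scenario programs with $n$ variables, the violation probability has mean at most $n/(N+1)$ [5] and is dominated by a beta distribution [6]. Later results replace $n$ by the observed number of samples that determine the solution, also for nonconvex programs [4, 13]. In Example 1.1 that number is $N$, so these results give no information.

Other approaches control all SAA-feasible points at once, through covering numbers [17], Rademacher complexities [16], or a uniform convergence assumption [2]. The feasibility estimate [14, Proposition 6.1] is of this type. It bounds the probability of a violation larger than $\rho$, and its sample size contains the metric entropy of $B(\operatorname{dom}\psi)$ at scale $\rho$. Section 6 shows that compactness alone gives such arguments no rate.

For convex problems with affine constraints, [14, Proposition 5.1] uses [19] to derive an error bound for Moreau–Yosida regularization. It is of order $N^{-1/4}$ at the suggested parameter $\gamma\sim N^{1/4}$. Critical points of problems without state constraints are analyzed through covering numbers in [20]. The rates in [2, 12] require the true multiplier to have a bounded or square-integrable density, whereas multipliers of state constraints are generally singular.

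Our approach is based on algorithmic stability [3, 11, 21, 22]. That theory typically requires each sample to have a small influence. Here a single constraint can move the solution by an amount of order one. Leave-one-out bounds in terms of multipliers are classical for kernel methods [24, 25], and the first-moment case of Proposition 3.1 is that argument. Computing moments by leaving out $k$ samples comes from scenario theory [6], and our counting argument is a weighted analogue of successive constraint deletion [18]. Isolating finitely many nonconvex directions goes back to the saddle point reduction [1].

### Contributions

(a) We prove that all KKT points of the nonconvex SAA problem with bounded multipliers have mean violation $O(\ln N/N)$ and stationarity residual $O(N^{-1/2})$ (Theorem 5.1). The result covers every penalty parameter, and increasing that parameter never worsens the bound.

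(b) For convex problems, we bound every moment of the mean violation by that of a scaled beta variable, with explicit dimension-free constants (Theorem 4.1).

(c) We give lower bounds. They match the feasibility estimate in the convex case, and match it up to $\ln N$ in the nonconvex case. We do not know whether this logarithm is necessary. We also show that no rate holds if strong convexity, compactness, or Lipschitz differentiability is dropped from Theorem 5.1.

(d) For Example 1.2, we prove a uniform multiplier bound. The rates therefore hold for all its KKT points, without assuming a constraint qualification (Corollary 7.1).

### Outline

Section 2 states the assumptions, and Section 3 proves two probabilistic estimates. Sections 4 and 5 treat convex and nonconvex problems, respectively. Section 6 contains the lower bounds, and Section 7 returns to Example 1.2.

## Notation and conventions

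The sample space $\Xi$ is a complete separable metric space, and $\xi^1,\xi^2,\dots$ are independent with law $\mathbb P$. From now on, $\mathbb E$, $\operatorname{Prob}$, and $\|\cdot\|_{L^q}$ refer to this sample. A statement holds with probability at least $1-\delta$ if it holds on an event of at least that probability.

We write $[n]=\{1,\dots,n\}$, $(\cdot,\cdot)$ for inner products, $\langle\cdot,\cdot\rangle$ for dual pairings, and $I_K$ for the convex indicator of $K$. The closed unit ball of $R$ is $\mathbb B_R$. For a finite index set $I$, let $\widehat F_I=|I|^{-1}\sum_{i\in I}J(\cdot,\xi^i)$, with $\widehat F_\emptyset=0$ and $\widehat F_N=\widehat F_{[N]}$. We set $N/\infty=0$, and $|A|/|I|=0$ if $A=\emptyset$.

## 2. Conic-constrained problems and their sample-based KKT points

**Assumption 2.1.**

(a) *Function spaces and linear operator:* $U$ is a real separable Hilbert space, $W$ and $R$ are real separable Banach spaces, and $B\colon U\to W$ is linear and compact.

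(b) *Control regularizer:* $\psi\colon U\to[0,\infty]$ is proper, lower semicontinuous, and strongly convex with parameter $\alpha>0$. Its domain $U_{\rm ad}$ is closed and bounded.

(c) *Objective and constraints:* The real-valued map $J$ and the $R$-valued map $G$ are Fréchet differentiable in $u$ near $U_{\rm ad}$. The maps $J$, $G$, and $\nabla J$ are Carathéodory. There are $b,L,M>0$ such that, for $u,v\in U_{\rm ad}$ and $\xi\in\Xi$, with the argument $\xi$ suppressed,
$$\|u\|,\,|J(u)|,\,\|G(u)\|\le b,\qquad\|\nabla J(u)\|,\,\|D_uG(u)\|\le L,\qquad\|\nabla J(u)-\nabla J(v)\|\le L\|u-v\|,$$
and
$$\begin{aligned}|J(v)-J(u)-(\nabla J(u),v-u)|&\le\tfrac M2\|B(v-u)\|^2,\\ \|G(v)-G(u)-D_uG(u)(v-u)\|&\le\tfrac M2\|B(v-u)\|^2.\end{aligned}\tag{2.1}$$

(d) *Cone and penalty:* $K\subset R$ is a closed convex cone, and $e+\mathbb B_R\subset K$ for some $e\neq0$. The function $\beta\colon R\to[0,\infty)$ is convex, is Lipschitz on bounded sets, and vanishes exactly on $K$.

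In [14], $J=\mathscr J(Bu,\xi)$ and $G=\mathscr G(Bu,\xi)$. Part (c) then holds if $\mathscr J$, $\mathscr G$, and their derivatives are bounded and Lipschitz on $B(U_{\rm ad})$, uniformly in $\xi$. We do not require compactness of $\Xi$ or continuity in $\xi$. The choice $\beta=\operatorname{dist}(\cdot,K)$ is always admissible.

Fix $N\in\mathbb N$ and $\gamma\in(0,\infty]$. Put $p=(\gamma/N)\beta$ if $\gamma<\infty$, and $p=I_K$ if $\gamma=\infty$. The SAA problem and its regularizations are
$$\min_{u\in U}\ \widehat F_N(u)+\psi(u)+\sum_{i=1}^Np(G(u,\xi^i)).\tag{2.2}$$
A *KKT point* of (2.2) is a pair $(u,\mu)\in U_{\rm ad}\times(R^*)^N$ such that
$$\mu_i\in\partial p(G(u,\xi^i)),\qquad0\in\nabla\widehat F_N(u)+\partial\psi(u)+\sum_{i=1}^ND_uG(u,\xi^i)^*\mu_i.$$
These are the conditions in [14, Sections 4.2 and 4.4], with the factor $1/N$ absorbed in $\mu_i$. We call $|\mu|=\sum_i\|\mu_i\|$ the *mass* of $\mu$.

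With $\nabla F(u)=\int\nabla J(u,\xi)\,d\mathbb P$, the *mean violation* and the *stationarity residual* are
$$V(u)=\int\beta(G(u,\xi))\,d\mathbb P,\qquad S(u,\mu)=\operatorname{dist}\Big(0,\ \nabla F(u)+\partial\psi(u)+\sum_{i=1}^ND_uG(u,\xi^i)^*\mu_i\Big).$$
For $\gamma=\infty$, the functional $\lambda\colon v\mapsto\sum_i\langle\mu_i,v(\xi^i)\rangle$ satisfies the sign and complementarity conditions of (P) exactly. Hence $V$ and $S$ account for the entire KKT error.

**Lemma 2.2.** *Let Assumption 2.1(d) hold. Then $p(r+k)\le p(r)$ for all $r\in R$ and $k\in K$. If $\mu\in\partial p(r)$, then*
$$\|\mu\|\le-\langle\mu,e\rangle\le\|e\|\|\mu\|,\qquad\beta(r)\le(N/\gamma)\langle\mu,r\rangle.$$
*Moreover, $\mu=0$ if $r\in\operatorname{int}K$.*

*Proof.* For $s\in(0,1)$, we have $p((1-s)r+k)\le(1-s)p(r)+sp(k/s)\le p(r)$. Let $s\to0$ and use lower semicontinuity. It follows that $\langle\mu,k\rangle\le0$ on $K$, in particular on $e+\mathbb B_R$. Next, $p(r)\le p(0)+\langle\mu,r\rangle=\langle\mu,r\rangle$, and $r\in K$ if $\gamma=\infty$. Finally, $p$ vanishes near every interior point of $K$. ∎

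## 3. Decision rules with summable deletion weights

Let $X$ be a separable metric space with metric $d_X$. A *rule* assigns a point $x_I\in X$ to each finite family $(\xi^i)_{i\in I}$. The assignment is universally measurable and does not depend on the labeling.

We call a rule *$\Delta$-stable* if, for every such family, there are weights $w_i^I\ge0$ with
$$\sum_{i\in I}w_i^I\le\Delta,\qquad d_X(x_I,x_{I\setminus A})\le\sum_{i\in A}w_i^I\quad\text{for all }A\subset I.\tag{3.1}$$
The weights may depend on the data, and they need not be individually small.

The rules used below are unique minimizers of jointly measurable functions on complete separable metric spaces. They are universally measurable by the measurable projection theorem [7, Chapter III].

### 3.1 Nonnegative losses

**Proposition 3.1.** *Let the rule be $\Delta$-stable. Let $\ell\colon X\times\Xi\to[0,\infty)$ be measurable and $L_\ell$-Lipschitz in $x$. Suppose that $\sum_{i\in I}\ell(x_I,\xi^i)\le\Delta_0$ for every finite family. Put $\bar\Delta=L_\ell\Delta+\Delta_0$ and $V_N=\int\ell(x_{[N]},\xi)\,d\mathbb P$. Then, for $k\in\mathbb N$ and $\delta\in(0,1)$,*
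$$\mathbb E[V_N^k]\le\bar\Delta^k\binom{N+k}{k}^{-1},\qquad\operatorname{Prob}\Big(V_N>\frac{2\bar\Delta\ln(2/\delta)}{N}\Big)\le\delta.$$

*Proof.* Let $T=[N+k]$ and $c_i^I=L_\ell w_i^I+\ell(x_I,\xi^i)$, so that $\sum_{i\in I}c_i^I\le\bar\Delta$. Fix $A\subset T$ with $|A|=k$, and put $a_j=\ell(x_{T\setminus A},\xi^j)$ for $j\in A$.

Let $A'\subset A$ be nonempty and $I=(T\setminus A)\cup A'$. By (3.1), every $j\in A'$ satisfies
$$a_j\le\ell(x_I,\xi^j)+L_\ell\sum_{i\in A'}w_i^I\le\sum_{i\in A'}c_i^I.$$
Apply this to an index $j_*$ maximizing $a_j$ over $A'$. Omitting the largest factor gives the smallest product, so
$$\prod_{j\in A'}a_j\le\Big(\sum_{i\in A'}c_i^I\Big)\prod_{j\in A'\setminus\{j_*\}}a_j\le\sum_{i\in A'}c_i^I\prod_{j\in A'\setminus\{i\}}a_j.$$
Starting from $A'=A$ and iterating gives
$$\prod_{j\in A}\ell(x_{T\setminus A},\xi^j)\le\sum_{(i_1,\dots,i_k)}c_{i_1}^{T}\,c_{i_2}^{T\setminus\{i_1\}}\cdots c_{i_k}^{T\setminus\{i_1,\dots,i_{k-1}\}},$$
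where the sum runs over all orderings of $A$.

Now sum over $A$. The right-hand side becomes a sum over all sequences of $k$ distinct indices in $T$. Summing over $i_k$, then over $i_{k-1}$, and so on, we obtain
$$\sum_{|A|=k}\ \prod_{j\in A}\ell(x_{T\setminus A},\xi^j)\le\bar\Delta^k.$$
By independence, each product has expectation $\mathbb E[V_N^k]$. This proves the moment bound.

Since $k!\binom{N+k}k\ge N^k$, we get $\mathbb E\exp(NV_N/(2\bar\Delta))\le\sum_{k\ge0}2^{-k}=2$. Markov's inequality gives the tail bound. ∎

### 3.2 Centered sums

Under uniform stability, a scalar estimate of the following order appears in [11]. Our proof is in the spirit of Stein's method [8].

**Proposition 3.2.** *Let the rule be $\Delta$-stable, and let $H$ be a separable Hilbert space. Let $\varphi\colon X\times\Xi\to H$ be measurable and $1$-Lipschitz in $x$. Suppose that $\|\varphi(x_I,\xi)\|\le a$ and $\int\varphi(x_I,\xi)\,d\mathbb P=0$ always hold. Then $Z_I=\sum_{i\in I}\varphi(x_I,\xi^i)$ satisfies*
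$$\|Z_{[N]}\|_{L^q}\le4\sqrt{qNa(a+\Delta)}\qquad\text{for all }q\ge1.$$

*Proof.* Choose $n\in[N]$ maximizing $\mathbb E\|Z_{[n]}\|^q$. Write $Z=Z_{[n]}$, $Z_i=Z_{[n]\setminus\{i\}}$, and $\varphi_i=\varphi(x_{[n]\setminus\{i\}},\xi^i)$. Put $s^2=2Na(a+\Delta)$. By (3.1),
$$\sum_i\|Z-Z_i\|\le n(a+\Delta),\qquad\Big\|Z-\sum_i\varphi_i\Big\|\le\min\{\Delta,2na\}\le s.$$
The choice of $n$ ensures $\mathbb E\|Z_i\|^q\le\mathbb E\|Z\|^q$. Therefore,
$$\mathbb E\big|\|Z\|^q-\|Z_i\|^q\big|\le2\,\mathbb E\big(\|Z\|^q-\|Z_i\|^q\big)_+\le2q\,\mathbb E\big[\|Z\|^{q-1}\|Z-Z_i\|\big].$$
The map $\Psi(v)=\|v\|^{q-1}v$ satisfies
$$\|\Psi(v)-\Psi(v')\|\le\big|\|v\|^q-\|v'\|^q\big|+2\|v\|^{q-1}\|v-v'\|.$$
Hence
$$\sum_i\mathbb E\|\Psi(Z)-\Psi(Z_i)\|\le2(q+1)n(a+\Delta)\,\mathbb E\|Z\|^{q-1}.$$
Integrating over $\xi^i$ first shows that $\mathbb E(\varphi_i,\Psi(Z_i))=0$. Consequently,
$$\begin{aligned}\mathbb E\|Z\|^{q+1}&=\mathbb E\Big(Z-\sum_i\varphi_i,\Psi(Z)\Big)+\sum_i\mathbb E(\varphi_i,\Psi(Z)-\Psi(Z_i))\\&\le s\,\mathbb E\|Z\|^q+(q+1)s^2\,\mathbb E\|Z\|^{q-1}.\end{aligned}$$
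By Hölder's inequality, $y=\|Z\|_{L^{q+1}}$ satisfies $y^2\le sy+(q+1)s^2$. Thus $y\le(1+\sqrt{q+1})s\le(1+\sqrt2)\sqrt q\,s$. Finally, $\|Z_{[N]}\|_{L^q}\le\|Z\|_{L^q}\le y$. ∎

## 4. Feasibility of SAA solutions for convex problems

This section uses neither $B$ nor differentiability. Let $\vartheta^\star$ be the optimal value of (P).

**Theorem 4.1.** *Let $U$, $R$, $\psi$, $K$, and $\beta$ be as in Assumption 2.1. Let $J\ge0$ and $G$ be Carathéodory on $U_{\rm ad}\times\Xi$, and let $\beta$ be $L_\beta$-Lipschitz on the range of $G$. Suppose that there are $\hat u\in U_{\rm ad}$ and $\sigma,\Gamma>0$ such that, for every $\xi$:*

(a) *$J(\cdot,\xi)$ is convex and $L_J$-Lipschitz;*

(b) *$G(\cdot,\xi)$ is $L_G$-Lipschitz, and $G(su+(1-s)v,\xi)-sG(u,\xi)-(1-s)G(v,\xi)\in K$ for $u,v\in U_{\rm ad}$ and $s\in[0,1]$;*

(c) *$G(\hat u,\xi)+\sigma\mathbb B_R\subset K$ and $J(\hat u,\xi)+\psi(\hat u)\le\Gamma$.*

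*Put $\Delta=(L_G\Gamma/\sigma+2L_J)/\alpha$ and $\bar\Delta=L_\beta L_G\Delta+N\Gamma/\gamma$. Then the solution $u_N$ of (2.2) satisfies, for all $k\in\mathbb N$,*
$$\mathbb E[V(u_N)^k]\le\bar\Delta^k\binom{N+k}k^{-1},\qquad\mathbb E[F(u_N)+\psi(u_N)]\le\vartheta^\star+\frac{2L_J\Delta}{N+1}.$$
*Moreover, $V(u_N)\le2\bar\Delta\ln(2/\delta)/N$ with probability at least $1-\delta$.*

The number $\binom{N+k}k^{-1}$ is the $k$th moment of the $\mathrm{Beta}(1,N)$ law, which is the bound of [6] for programs with one variable.

*Proof.* For a finite family and $y\in R^I$, define
$$f_I(u,y)=\widehat F_I(u)+\psi(u)+\sum_{i\in I}p(G(u,\xi^i)+y_i),\qquad\phi(y)=\inf_uf_I(u,y).$$
By (b) and Lemma 2.2, $f_I$ is convex. The function $f_I(\cdot,0)$ is proper, lower semicontinuous, and strongly convex, so it has a unique minimizer $u_I$.

The convex function $\phi$ is nonnegative, and (c) gives $\phi(y)\le\Gamma$ whenever $\max_i\|y_i\|\le\sigma$. Hence $\phi$ has a subgradient $\mu$ at $0$, and $|\mu|\le\Gamma/\sigma$.

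Let $A\subset I$ and $v\in U_{\rm ad}$. In the inequality $f_I(v,y)\ge f_I(u_I,0)+\langle\mu,y\rangle$, choose $y_i=G(u_I,\xi^i)-G(v,\xi^i)$ for $i\in A$, and $y_i=0$ otherwise. The penalty terms with $i\in A$ cancel. Also,
$$\widehat F_I-\widehat F_{I\setminus A}=\frac{|A|}{|I|}\big(\widehat F_A-\widehat F_{I\setminus A}\big).\tag{4.1}$$
It follows that
$$f_{I\setminus A}(v,0)+\eta\|v-u_I\|\ge f_{I\setminus A}(u_I,0),\qquad\eta=\sum_{i\in A}\Big(L_G\|\mu_i\|+\frac{2L_J}{|I|}\Big).$$
Thus $u_I$ minimizes $f_{I\setminus A}(\cdot,0)+\eta\|\cdot-u_I\|$, while $u_{I\setminus A}$ minimizes $f_{I\setminus A}(\cdot,0)$. Adding the two quadratic growth inequalities gives $\|u_I-u_{I\setminus A}\|\le\eta/\alpha$. The rule is therefore $\Delta$-stable.

Since $\sum_{i\in I}\beta(G(u_I,\xi^i))\le N\Gamma/\gamma$, Proposition 3.1 yields both feasibility estimates.

For the objective, let $T=[N+1]$. Exchangeability gives $\mathbb E\|u_T-u_{T\setminus\{i\}}\|\le\Delta/(N+1)$ and
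$$\mathbb E[F(u_N)-\widehat F_N(u_N)]=\mathbb E[J(u_{T\setminus\{N+1\}},\xi^{N+1})-J(u_{T\setminus\{1\}},\xi^{N+1})]\le\frac{2L_J\Delta}{N+1}.$$
Comparing $u_N$ with feasible points of (P) shows that $\mathbb E[\widehat F_N(u_N)+\psi(u_N)]\le\vartheta^\star$. ∎

The error measure in [14, Section 5] is
$$\Phi(s)=\min_u\max\{F(u)+\psi(u)-s,\ V(u)\},$$
evaluated at $s=F(u_N)+\psi(u_N)$. It is at most $V(u_N)$, so its mean is $O(1/N+1/\gamma)$. Under the Slater condition (c), which [14, Proposition 5.1] does not assume, there is thus no trade-off in $\gamma$. Any $\gamma\ge N$ improves the rate $N^{-1/4}$ to $N^{-1}$.

## 5. Convergence rates for SAA KKT points

We now state the main result. Given $\Lambda>0$, put
$$\Lambda_1=\|e\|\Lambda,\qquad M_1=M(1+2\Lambda_1).$$
Since $B$ is compact, there is an orthogonal projection $\Pi$ of finite rank $m$ such that
$$4M_1\|B(\mathrm{Id}-\Pi)\|^2\le\alpha.\tag{5.1}$$
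Let $L_\beta$ be a Lipschitz constant of $\beta$ on $b(1+\|e\|)\mathbb B_R$.

**Theorem 5.1.** *Let Assumption 2.1 hold, and let $\Lambda>0$. There is a constant $C$, depending only on $\alpha$, $b$, $L$, $M$, $L_\beta$, $\|B\|$, $\|e\|$, and $\Lambda$, with the following property. Let $N\in\mathbb N$, $\gamma\in(0,\infty]$, and $\delta\in(0,1)$. With probability at least $1-\delta$, every KKT point $(u,\mu)$ of (2.2) with $|\mu|\le\Lambda$ satisfies*
$$V(u)\le C\Big(\frac1N+\frac1\gamma\Big)\Big(m\ln(3N)+\ln\frac4\delta\Big)\tag{5.2}$$
*and*
$$S(u,\mu)+|F(u)-\widehat F_N(u)|\le C\sqrt{\frac{m+\ln(4/\delta)}N}.\tag{5.3}$$

Compactness is used at the single scale (5.1), which does not depend on $N$. The singular values of $B$ may therefore decay arbitrarily slowly. The condition $|\mu|\le\Lambda$ concerns only the computed point and can be checked after solving.

### 5.1 A family of stable auxiliary problems

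A KKT point may disappear when samples are deleted, and the smaller problem may have large multipliers. A proximal term in $m$ directions removes the first obstacle, and a scalar slack removes the second.

Put $\tau=2M_1\|B\|^2$. For $z\in\Pi U$ and a finite family $(\xi^i)_{i\in I}$, consider
$$\min_{u\in U,\ t\ge0}\ \widehat F_I(u)+\frac\tau2\|\Pi u-z\|^2+\Lambda_1\Big(t+\frac{t^2}{2b}\Big)+\psi(u)+\sum_{i\in I}p(G(u,\xi^i)+te).\tag{5.4}$$
Its optimality system is
$$\begin{aligned}&\mu_i\in\partial p(G(u,\xi^i)+te)\quad(i\in I),\\&0\in\nabla\widehat F_I(u)+\tau(\Pi u-z)+\partial\psi(u)+\sum_{i\in I}D_uG(u,\xi^i)^*\mu_i,\\&\nu:=\Lambda_1(1+t/b)+\sum_{i\in I}\langle\mu_i,e\rangle\ge0,\qquad t\ge0,\qquad\nu t=0.\end{aligned}\tag{5.5}$$

**Lemma 5.2.** *Problem (5.4) has a minimizer, and every minimizer satisfies (5.5) for some $\mu$. Every solution of (5.5) has $t\le b$ and $|\mu|\le2\Lambda_1$.*

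*Proof.* If $u_n\rightharpoonup u$ in $U_{\rm ad}$, then $Bu_n\to Bu$. By (2.1), $J(u_n,\xi)\to J(u,\xi)$ and $G(u_n,\xi)\rightharpoonup G(u,\xi)$. Hence the objective of (5.4) is weakly sequentially lower semicontinuous. It is coercive, and it is finite on $U_{\rm ad}\times\{b\}$. A minimizer $(u,t)$ therefore exists.

Let $g$ be the sum of the first three terms of (5.4). For $(v,t')\in U_{\rm ad}\times[0,\infty)$, put
$$r_i(v,t')=G(u,\xi^i)+D_uG(u,\xi^i)(v-u)+t'e.$$
For $s\in(0,1)$, define
$$u_s=u+s(v-u),\qquad t_s=t+s(t'-t)+\tfrac M2s^2\|B(v-u)\|^2.$$
By (2.1) and $e+\mathbb B_R\subset K$,
$$G(u_s,\xi^i)+t_se\in(1-s)r_i(u,t)+sr_i(v,t')+K.$$
Compare the objective values at $(u_s,t_s)$ and $(u,t)$, using Lemma 2.2 and the convexity of $p$ and $\psi$. After dividing by $s$ and letting $s\to0$, we see that $(u,t)$ minimizes the convex function
$$(v,t')\mapsto Dg(u,t)(v,t')+\psi(v)+I_{[0,\infty)}(t')+\sum_{i\in I}p(r_i(v,t')).$$
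The points $r_i(u,2b)$ lie in $\operatorname{int}K$, where $p$ is continuous. The sum and chain rules for convex subdifferentials [9, Chapter I, Section 5] thus apply and give (5.5).

Now consider any solution of (5.5). If $t>b$, then $G(u,\xi^i)+te\in\operatorname{int}K$ for all $i$. This forces $\mu=0$ and contradicts $\nu t=0$. Hence $t\le b$, and Lemma 2.2 gives
$$|\mu|\le-\sum_i\langle\mu_i,e\rangle\le\Lambda_1(1+t/b)\le2\Lambda_1.\qquad∎$$

Set $c=\min\{\alpha/2,\Lambda_1/b\}$ and $L_1=L+\|e\|$.

**Lemma 5.3.** *Let $A\subset I$. Suppose that $(u,t,\mu)$ solves (5.5) for $(I,z)$ and that $(u',t',\mu')$ solves it for $(I\setminus A,z')$. Then*
$$c\,\|(u,t)-(u',t')\|_{U\times\mathbb R}\le\tau\|z-z'\|+\sum_{i\in A}\Big(\frac{2L}{|I|}+L_1\|\mu_i\|\Big).$$

*Proof.* Write $h=u-u'$, $s=t-t'$, $r_i=G(u,\xi^i)+te$, and $r_i'=G(u',\xi^i)+t'e$. Set $\mu_i'=0$ for $i\in A$. The strong monotonicity of $\partial\psi$ and the inequality $(\nu-\nu')s\le0$ yield
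$$\begin{aligned}0\ge{}&\alpha\|h\|^2+\tau\|\Pi h\|^2+\frac{\Lambda_1}bs^2-\tau(z-z',h)+\big(\nabla\widehat F_I(u)-\nabla\widehat F_{I\setminus A}(u'),h\big)\\&+\sum_{i\in I}\Big[\langle\mu_i,D_uG(u,\xi^i)h+se\rangle-\langle\mu_i',D_uG(u',\xi^i)h+se\rangle\Big].\end{aligned}$$
By (2.1) and (4.1), the term containing the gradients is at least
$$-M\|Bh\|^2-2L\frac{|A|}{|I|}\|h\|.$$
Both $D_uG(u,\xi^i)h+se$ and $D_uG(u',\xi^i)h+se$ are within $\frac M2\|Bh\|^2$ of $r_i-r_i'$. Since $|\mu|,|\mu'|\le2\Lambda_1$, the last sum is at least
$$\sum_{i\in I}\langle\mu_i-\mu_i',r_i-r_i'\rangle-2M\Lambda_1\|Bh\|^2.$$
The terms with $i\notin A$ are nonnegative because $\partial p$ is monotone. Each term with $i\in A$ is at least $-L_1\|\mu_i\|\|(h,s)\|$.

The total coefficient of $\|Bh\|^2$ is $-M_1$. By (5.1),
$$M_1\|Bh\|^2\le2M_1\|B\|^2\|\Pi h\|^2+2M_1\|B(\mathrm{Id}-\Pi)\|^2\|h\|^2\le\tau\|\Pi h\|^2+\frac\alpha2\|h\|^2.$$
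Combining these estimates bounds $c\|(h,s)\|^2$ by $\|(h,s)\|$ times the asserted right-hand side. ∎

Taking $A=\emptyset$ and $z=z'$ shows that $(u,t)$ in (5.5) is unique. It is therefore the unique minimizer of (5.4), which we denote by $x_I(z)\in X:=U_{\rm ad}\times[0,b]$. The two lemmas give the following facts:

- For each $z$, the rule $x_I(z)$ is $\Delta$-stable with $\Delta=2(L+L_1\Lambda_1)/c$.
- For each family, the map $z\mapsto x_I(z)$ is $(\tau/c)$-Lipschitz.

### 5.2 Proof of Theorem 5.1

Let $(u,\mu)$ be a KKT point of (2.2) with $|\mu|\le\Lambda$. Then $-\sum_i\langle\mu_i,e\rangle\le\Lambda_1$, so $(u,0,\mu)$ solves (5.5) for $I=[N]$ and $z=\Pi u$. Thus
$$(u,0)=x_{[N]}(\Pi u).\tag{5.6}$$
It suffices to prove estimates that are uniform over $\mathcal Z=\{z\in\Pi U:\|z\|\le b\}$. For $\varepsilon\in(0,1]$, this ball has an $\varepsilon b$-net with at most $(3/\varepsilon)^m$ points. Below, $C$ may change from line to line.

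*Feasibility.* Define $\ell((u,t),\xi)=\beta(G(u,\xi)+te)$, which is $L_\beta L_1$-Lipschitz on $X$. Lemmas 2.2 and 5.2 give
$$\sum_{i\in I}\ell(x_I(z),\xi^i)\le\Delta_0:=2\Lambda_1b(1+\|e\|)\frac N\gamma.$$
Apply Proposition 3.1 at every point of a $(b/N)$-net, with failure probability $\delta/(2(3N)^m)$. By Lipschitz continuity in $z$, with probability at least $1-\delta/2$,
$$\sup_{z\in\mathcal Z}\int\ell(x_{[N]}(z),\xi)\,d\mathbb P\le\frac{2(L_\beta L_1\Delta+\Delta_0)}N\Big(m\ln(3N)+\ln\frac4\delta\Big)+\frac{L_\beta L_1\tau b}{cN}.$$
Together with (5.6), this proves (5.2).

*Stationarity.* Define
$$f((u,t),\xi)=\frac1{4L}\big(J(u,\xi)-F(u),\ \nabla J(u,\xi)-\nabla F(u)\big)\in\mathbb R\times U.$$
This map is bounded, centered, and $1$-Lipschitz on $X$. Let $Y(z)=\sum_{i=1}^Nf(x_{[N]}(z),\xi^i)$. Proposition 3.2 gives $\|Y(0)\|_{L^q}\le C\sqrt{qN}$.

For $z,z'\in\mathcal Z$, the pair $(x_I(z),x_I(z'))$ is a $2\Delta$-stable rule for the sum metric on $X^2$. Apply Proposition 3.2 to $\varphi((x,x'),\xi)=f(x,\xi)-f(x',\xi)$, with $a=(\tau/c)\|z-z'\|$. Since $a\le2b\tau/c$, we obtain
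$$\|Y(z)-Y(z')\|_{L^q}\le C\sqrt{qN\|z-z'\|}.$$

Choose $2^{-j}b$-nets $\mathcal Z_j$ as above, with $\mathcal Z_0=\{0\}$. Link each point of $\mathcal Z_j$ to a nearest point of $\mathcal Z_{j-1}$, and put $q_j=q+m\ln(3\cdot2^j)$. Since $|\mathcal Z_j|^{1/q_j}\le3$, the largest increment of $Y$ over these links has $L^{q_j}$ norm at most $C\sqrt{q_jN2^{-j}}$. The same bound holds for its $L^q$ norm. Summing over $j$ and using the continuity of $Y$ gives
$$\Big\|\sup_{z\in\mathcal Z}\|Y(z)\|\Big\|_{L^q}\le C\sqrt{N(q+m)}.$$
Markov's inequality with $q=\ln(4/\delta)$ shows that $\sup_z\|Y(z)\|\le C\sqrt{N(m+\ln(4/\delta))}$ with probability at least $1-\delta/4$. Finally, $S(u,\mu)\le\|\nabla F(u)-\nabla\widehat F_N(u)\|$, so (5.3) follows from (5.6). ∎

### 5.3 Almost sure rates and approximate feasibility

**Corollary 5.4.** *Let Assumption 2.1 hold, and let $\gamma_N\in[N,\infty]$ be deterministic. With probability one, every sequence $(u_N,\mu_N)$ of KKT points of (2.2) with bounded masses satisfies*
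$$V(u_N)=O\Big(\frac{\ln N}N\Big),\qquad S(u_N,\mu_N)=O\Big(\sqrt{\frac{\ln N}N}\Big).$$

*Proof.* For each $\Lambda\in\mathbb N$, use Theorem 5.1 with $\delta=N^{-2}$ and the Borel–Cantelli lemma. ∎

Under a constraint qualification, [14, Sections 4.3 and 4.4] bound the functionals $\lambda_N$ in $\mathcal C(\Xi;R)^*$. Testing with the constant function $e$ gives $|\mu_N|\le\|e\|\|\lambda_N\|$. Under Assumption 2.1, the corollary therefore applies to the sequences whose consistency is proved there.

Next, take $\gamma=\infty$ and $\beta=\operatorname{dist}(\cdot,K)$. On the event of Theorem 5.1, Markov's inequality gives
$$\mathbb P\{\xi:\operatorname{dist}(G(u,\xi),K)>\rho\}\le\varepsilon\qquad\text{if}\qquad N\ge\frac C{\rho\varepsilon}\Big(m\ln(3N)+\ln\frac4\delta\Big).\tag{5.7}$$
This is the guarantee of [14, Proposition 6.1], for KKT points and without a covering number. Example 1.1 shows that the margin $\rho$ cannot be omitted.

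## 6. Sharpness of the rates and necessity of the assumptions

In this section, $R=\mathbb R$, $K=(-\infty,0]$, $\beta(r)=r_+$, and $\gamma=\infty$. The constructions in Propositions 6.1(b) and 6.2 adapt overfitting examples from [10] and [22], respectively.

**Proposition 6.1.**

(a) *There are data $J,G,\psi$ satisfying the hypotheses of Theorem 4.1 with the following property. For every $N$, $\delta$, and estimator $\tilde u$ based on $N$ samples, there is a law $\mathbb P$ such that, with probability at least $\delta$,*
$$F(\tilde u)+\psi(\tilde u)-\vartheta^\star\ge\frac18\qquad\text{or}\qquad V(\tilde u)\ge\frac14\min\Big\{1,\frac{\ln(1/\delta)}N\Big\}.$$

(b) *For $1\le m\le N$, there is a problem on $\mathbb R^m$ satisfying Assumption 2.1 with absolute constants such that, with probability at least $1/2$, some KKT point with $\mu=0$ has $V(u)=m/(2048N)$.*

*Proof.* (a) Take $\Xi=\{0,1\}$, $J=0$, $G=\xi-u$, and $\psi(u)=u^2/2+I_{[0,2]}(u)$. If $\tilde u(0,\dots,0)\ge1/2$, let $\xi=0$ almost surely. Then the first alternative holds.

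Otherwise, let $\mathbb P(\xi=1)=q:=1-\delta^{1/N}$. With probability $\delta$, all samples vanish and $V(\tilde u)\ge q/2$. The claim follows from $1-\exp(-x)\ge\min\{1,x\}/2$.

(b) Let $\mathcal V$ be a maximal set of unit vectors with pairwise inner products at most $1/2$. The standard spherical cap bound gives $|\mathcal V|\ge\exp(m/8)$. Let $U_{\rm ad}$ be the unit ball and $B=\mathrm{Id}$, and set
$$\psi=\tfrac12\|u\|^2+I_{U_{\rm ad}},\qquad J=\tfrac12(1-\|u\|^2),\qquad G=\sum_{v\in\mathcal V}\xi_v\big((v,u)-\tfrac78\big)_+^2-\tfrac1{128}.$$
The $\xi_v$ are independent Bernoulli variables with mean $q=m/(16N)$. Since $7/4>\sqrt3$, at most one summand is nonzero at any point of $U_{\rm ad}$. Assumption 2.1 thus holds with absolute constants.

A given $v$ has $\xi_v^1=\dots=\xi_v^N=0$ with probability $(1-q)^N\ge\exp(-m/8)$. Such a $v$ therefore exists with probability at least $1/2$. Then $(v,0)$ is a KKT point, and $V(v)=q/128$. ∎

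**Proposition 6.2.** *Let $1\ge\varepsilon_N\downarrow0$. Weaken Assumption 2.1 in any one of the following ways:*

(a) *$\psi$ is only convex;*

(b) *$B$ is only bounded;*

(c) *$J(u,\xi)=\mathscr J(Bu)$, where $D\mathscr J$ is only Hölder continuous with a given exponent $\theta\in(0,1)$.*

*Then there is a problem with the following property. For every $N$, with probability at least $1/2$, the SAA problem has a global solution $u$ such that $(u,0)$ is a KKT point and $V(u)\ge\varepsilon_N/2$.*

*Proof.* Let $U=W=\ell^2$, with standard basis $(e_k)_{k\ge0}$, and let $U_{\rm ad}$ be the unit ball. Put $Be_k=s_ke_k$, where $s_0=1$ and $(s_k)$ is positive and nonincreasing. With independent fair Bernoulli variables $\xi_k$, define
$$G(u,\xi)=\sum_{k\ge1}\xi_k(Bu)_k^2-(Bu)_0.$$
This constraint is smooth and convex, and $2^{-1}e_0$ is a Slater point.

With probability at least $1/2$, some $k\in[2^N]$ has $\xi_k^1=\dots=\xi_k^N=0$. For $a_k\in(0,1]$, the point $u=a_ke_k$ is then SAA-feasible, and $V(u)=(s_ka_k)^2/2$. It remains to make all these points minimizers of $J+\psi$, with $s_ka_k$ decaying as slowly as we wish.

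(a) Take $J=0$, $\psi=I_{U_{\rm ad}}$, and $a_k=1$, and let $s_k\to0$ slowly.

(b) Take $s_k=a_k=1$, with $J$ and $\psi$ as in the proof of Proposition 6.1(b).

(c) Take $\psi=\frac12\|u\|^2+I_{U_{\rm ad}}$, and let $s_k\to0$ slowly. Put $\omega_k=s_k^{2/(1-\theta)}$ and $a_k=\omega_k/s_k$. Choose a smooth $\chi\colon\mathbb R\to[0,1]$ with $\chi(0)=1$ and $\chi=0$ on $[1/4,\infty)$. Set
$$\mathscr J(w)=\frac12-\sum_{k\ge1}\frac{w_k^2}{2s_k^2}\,\chi\Big(\frac{\|w-\omega_ke_k\|^2}{\omega_k^2}\Big).$$
The summands have disjoint supports. The $k$th summand has gradient $O(\omega_k^\theta)$ and Hessian $O(\omega_k^{\theta-1})$, so $D\mathscr J$ is $\theta$-Hölder continuous. Finally, $\mathscr J(Bu)+\psi(u)\ge1/2$, with equality at every $a_ke_k$. ∎

The feasible set in (a) does not depend on the objective. Hence, even under Assumption 2.1, there is no general rate for all SAA-feasible points. The optimality conditions are essential in Theorem 5.1.

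## 7. Application to semilinear elliptic PDE-constrained optimization

Consider Example 1.2 with $\alpha>0$, $y_d\in L^2(D)$, and real bounds $\mathfrak l\le0\le\mathfrak u$. Let $y_{\max}\in\mathcal C(\bar D)$ satisfy $y_0:=\min y_{\max}>0$. Let $\kappa\colon\Xi\to L^\infty(D)$ be strongly measurable, with $0<\kappa_{\min}\le\kappa\le\kappa_{\max}$.

We allow any $\beta$ as in Assumption 2.1(d) that satisfies $\beta(r)=\beta(r_+)$. Examples are $\max_{\bar D}r_+$ and $\frac12\int_Dr_+^2\,dx$.

**Corollary 7.1.** *For this problem, there is $\Lambda$, independent of $N$, $\gamma$, and the sample, such that every KKT point of (2.2) has mass at most $\Lambda$. The estimates (5.2) and (5.3) hold for all KKT points, with $C$ and $m$ independent of $\mathbb P$. In particular, with probability at least $1-\delta$, every KKT point of the SAA problem satisfies*
$$\int\max_{\bar D}\big(y(u,\xi)-y_{\max}\big)_+\,d\mathbb P\le C\,\frac{m\ln(3N)+\ln(4/\delta)}N.$$

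*Proof.* We verify Assumption 2.1 and then bound the mass.

*Function spaces and linear operator.* Take $U=L^2(D)$, $W=W^{-1,4}(D)$, and $R=\mathcal C(\bar D)$. Let $K$ be the cone of nonpositive functions, and let $e=-1$. The embedding $B\colon U\to W$ is compact, because $W_0^{1,4/3}(D)$ embeds compactly in $L^2(D)$ for $d\le3$.

*Control regularizer.* Take $U_{\rm ad}=\{u:\mathfrak l\le u\le\mathfrak u\}$ and $\psi=\frac\alpha2\|u\|^2+I_{U_{\rm ad}}$.

*Objective and constraints.* Let $J=\frac12\|y-y_d\|_{L^2}^2$, $G=y-y_{\max}$, and $\mathcal A=-\nabla\cdot(\kappa(\xi)\nabla\,\cdot)$. The state exists, is unique, and lies in $H_0^1(D)\cap\mathcal C(\bar D)$ [14, Section 7.5].

We use the following standard result [15, 23]. If $0\le a\in L^\infty(D)$ and $w\in W$, the solution $v\in H_0^1(D)$ of $(\mathcal A+a)v=w$ is continuous on $\bar D$ and satisfies
$$\|v\|_\infty\le C_D\|w\|_W,\tag{7.1}$$
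where $C_D$ depends only on $D$ and $\kappa_{\min}$.

Let $y,y'$ be the states for $u,u'$. Their difference solves such an equation with $a=y^2+yy'+y'^2\ge0$. Hence $\|y-y'\|_\infty\le C_D\|B(u-u')\|$. In particular, there is $Y>0$ with $\|y\|_\infty\le Y$ on $U_{\rm ad}\times\Xi$.

The derivative is $D_uG(u,\xi)=(\mathcal A+3y^2)^{-1}B$. Indeed, the remainder $\varrho=y'-y-(\mathcal A+3y^2)^{-1}B(u'-u)$ solves
$$(\mathcal A+3y^2)\varrho=-(y'+2y)(y'-y)^2.$$
Thus (7.1) gives (2.1) for $G$. The remainder of $J$ is $(y-y_d,\varrho)_{L^2}+\frac12\|y'-y\|_{L^2}^2$, which gives (2.1) for $J$.

The gradient $\nabla J=(\mathcal A+3y^2)^{-1}(y-y_d)$ is uniformly bounded and Lipschitz, again by (7.1). Measurability in $\xi$ follows from the continuous dependence on $\kappa$ in $H_0^1(D)$ and Pettis' theorem.

*Multiplier bound.* Let $\Theta(s)=s_+^3/(3Y^2)$. On $[-Y,Y]$, we have
$$\Theta''\ge0,\qquad0\le\Theta'\le1,\qquad s^3\Theta'(s)=3s^2\Theta(s).$$
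Test the state equation with $\Theta'(y)\zeta$, where $0\le\zeta\in\mathcal C_c^\infty(D)$, and drop the nonnegative term containing $\Theta''$. This gives, in the weak sense,
$$(\mathcal A+3y^2)\Theta(y)\le\Theta'(y)u\le u_+\le u-\mathfrak l.$$
The weak maximum principle yields
$$D_uG(u,\xi)(u-\mathfrak l)\ge\Theta(y)\quad\text{on }\bar D.\tag{7.2}$$

Let $(u,\mu)$ be a KKT point. Each $\mu_i$ is a nonnegative measure. Since $p(r)=p(r_+)$, it is supported in $\{y(u,\xi^i)\ge y_{\max}\}$. On this set, $\Theta(y)\ge y_0^3/(3Y^2)$. Testing the stationarity condition with $\mathfrak l-u$ and using (7.2), we obtain
$$\frac{y_0^3}{3Y^2}|\mu|\le\sum_i\langle\mu_i,D_uG(u,\xi^i)(u-\mathfrak l)\rangle\le\psi(\mathfrak l)-\psi(u)+(\nabla\widehat F_N(u),\mathfrak l-u)\le\psi(\mathfrak l)+2bL.$$
This bounds the mass, and Theorem 5.1 applies. ∎

For a nondegenerate box, the metric entropy of $B(U_{\rm ad})$ at scale $\rho$ grows at least like $\rho^{-d}$. The sample size in [14, Proposition 6.1] is therefore at least of order $\rho^{-d}\varepsilon^{-1}$. For KKT points, (5.7) reduces it to $\rho^{-1}\varepsilon^{-1}$, up to a logarithm, for every admissible random coefficient.
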